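# Differentially Private Continual Histograms and Related Queries with Degeneracy in Place of Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A table with $d$ columns gains one row per time step, and functions of its column sums must be published after each of $T$ steps under pure differential privacy. For $m$ monotone queries with maximum value $q^*$, Henzinger, Sricharan and Steiner achieve additive error $O(d\log^2(dmq^*)+m\log(mq^*)+\log T)$. We reduce this to
$$O\big((\kappa+1)\log^2(dmq^*)+\log T\big),$$
where $\kappa\le d$ is the degeneracy of the bipartite graph of nonzero entries. The degeneracy can be $1$ even when some rows are long and all column sums are large, in which case the dependence on $d$ drops from linear to polylogarithmic. Our mechanism protects arbitrary changes to a row, runs in polynomial time, and is given none of $\kappa$, $q^*$ and $T$. It also handles negative entries and non-monotone queries. A lower bound that applies to each table separately shows that the dependence on $\kappa$ is necessary up to logarithmic factors.

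## 1 Introduction

Running sums are the basic primitive of differential privacy under continual observation [DNPR10, CSS11]. For one counter the worst case is now understood: the $O(\log^2T)$ error of the binary tree mechanism is optimal [BDL26, HL26]. When one person can affect $d$ counters at once, the dominant cost is a factor of $d$ in the error. This factor is unavoidable in the worst case. It is also prohibitive when the columns are, say, the words of a language or the products in a store.

**Definition 1.1 (Continual histogram).** The input is a stream $x=x^1,\dots,x^T$ of rows in $\{0,1\}^d$ (*insertions-only*) or $\{-1,0,1\}^d$ (*turnstile*), with $T$ unknown. The histogram at time $t$ is $h^t=\sum_{u\le t}x^u$. Given queries $q=(q_1,\dots,q_m)$, a mechanism must estimate $q(h^t)$ after reading $x^t$. Its *error* is the largest absolute error over all times and queries. The case $q(h)=h$ is called Histogram.

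Two streams are *neighboring* if they differ in one row, in any way.

### Motivating Questions

In this section we treat the privacy parameter $\epsilon$ and the failure probability $\beta$ as constants.

Henzinger, Sricharan and Steiner [HSS23] showed that the logarithms multiplying $d$ can depend on the largest query value $q^*$ instead of $T$. Their bound contains the factor $d$ on every input. They can lower it to $b$ if neighboring rows may differ in only $b$ coordinates, but this is of little help for tables with both short and very long rows.

> Can $d$ be replaced by a measure of how dense the table actually is, without weakening privacy or adding logarithmic factors?

There are several candidates, such as the largest row length, the number of large columns, and the total number of nonzero entries. Each is far too pessimistic on some tables.

> Which measure of density determines the error?

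We answer the first question positively. For the second, we show that the answer for Histogram is the degeneracy, up to logarithmic factors.

### Prior Work

Dwork, Naor, Reingold and Rothblum [DNRR15] introduced private partitioning and obtained error $O(\log^2n+\log T)$ for one counter with $n$ ones. The bounds of [HSS23] extend this to $d$ dimensions (Table 1). Henzinger, Safavi and Vadhan [HSV24] revisit that mechanism using concurrent composition and quote its error as the best known.

Jain et al. [JRSS23] show that, on long streams, error $\Omega(d)$ is necessary in the worst case even for the maximum column sum. For the maximum and minimum, Li, Wang and Ye [LWY26] avoid the factor $d$ by allowing relative error. Their guarantee is incomparable to ours, since as a purely additive bound it is polynomial in $q^*$.

Choosing a contribution bound from the data has been studied for one-shot histograms [LSZKG23] and under continual observation [DLY23]. Those works choose how much of a person's data to keep. We must also choose which entries to keep. Our lower bound is in the spirit of subset-based instance optimality [DKSS23]. We credit the techniques we build on where they are used.

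| Mechanism | Setting | Error |
|---|---|---|
| One binary tree per column | turnstile | $O(d\log^2(dT))$ |
| [HSS23, Theorem 1] | insertions-only, monotone queries | $O(d\log^2(dmq^*)+m\log(mq^*)+\log T)$ |
| **Theorem 1** | insertions-only, monotone queries | $O((\kappa+1)\log^2(dmq^*)+\log T)$ |
| [HSS23, Theorem 2] | turnstile | $O(d\log^2(dK)+\log T)$ |
| **Theorem 1** | turnstile | $O((\kappa+1)\log^2(dK)+\log T)$ |

*Table 1. Here $K$ is the number of times two consecutive rows differ, and $\kappa\le d$ is the degeneracy.*

## 2 Our Results

Throughout, $0<\epsilon\le1$ and $0<\beta<1$. We view a stream as a table, and *entry* always means nonzero entry. A *sub-table* is given by a nonempty set of rows and a nonempty set of columns.

**Definition 2.1 (Degeneracy).** For $w>0$, let $\kappa_w(x)$ be the largest real $k\ge 0$ such that some sub-table of $x$ has at least $k$ entries in each row and at least $k/w$ entries in each column. We write $\kappa=\kappa_\epsilon(x)$.

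The number $\kappa_1(x)$ is the usual degeneracy of the bipartite graph of entries, and $\kappa\le\kappa_1(x)$.

**Definition 2.2 (Lipschitz queries).** A map $q:\mathbb Z^d\to\mathbb R^m$ is *Lipschitz* if $\|q(h)-q(h')\|_\infty\le\|h-h'\|_\infty$ for all $h,h'$. Its *variation* on $x$ is $V=\sum_{t\le T}\|q(h^t)-q(h^{t-1})\|_\infty$, where $h^0=0$.

The *monotone histogram queries* of [HSS23] are the nonnegative, nondecreasing functions on $\mathbb N^d$ of sensitivity at most $1$. Two points of $\mathbb N^d$ at $\ell_\infty$-distance $1$ are histograms of neighboring streams. These queries are therefore Lipschitz once extended by $q(h)=q(\max(h,0))$. On an insertions-only stream they have $V\le mq^*$, where $q^*=\max_kq_k(h^T)$.

**Theorem 1.** *For every Lipschitz $q$, Mechanism 3 is $\epsilon$-differentially private. On every fixed turnstile stream $x$, with probability at least $1-\beta$ its error is*
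$$O\Big(\epsilon^{-1}\big((\kappa+1)\log^2(d\rho/\beta)+\log T\big)\Big),\qquad \rho=2+\min\{V,K\},$$
*where $K=|\{t<T:x^t\ne x^{t+1}\}|$. In particular, $\rho\le2+mq^*$ for $m$ monotone histogram queries on an insertions-only stream. The mechanism is not given $\kappa$, $V$, $K$ or $T$.*

Up to a constant factor, this bound is at most both main bounds of [HSS23] on every input. It improves on them in three ways.

1. The factor $d$ becomes $\kappa+1$. This is our main contribution.
2. The term linear in $m$ disappears.
3. The output-sensitive bound extends to turnstile streams and non-monotone queries.

The degeneracy is at most the largest number of entries in a row. It is also at most $\sqrt{\epsilon N}$ for a table with $N$ entries, since the sub-table in Definition 2.1 has at least $\kappa$ columns with at least $\kappa/\epsilon$ entries each.

It can be far smaller than both. Take $r$ rows that share one column and have $r$ further columns each, so that $d=r^2+1$. Add any number of single-entry rows, making every column sum as large as desired. The graph is a forest, so $\kappa\le1$. The bounds of [HSS23] carry a factor $d$ here, or about $\sqrt d$ if the largest row length is promised in advance. In ours the corresponding factor is constant.

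Our second result shows that large degeneracy is always an obstacle.

**Theorem 2.** *Let $x$ be any table and let $M$ be any $\epsilon$-differentially private mechanism for Histogram, possibly designed for $x$. There is a table obtained from $x$ by replacing entries with zeros on which, with probability more than $1/4$, the error of $M$ at time $T$ is at least*
$$\frac14\left\lfloor\frac{\kappa_\epsilon(x)}{7\epsilon(1+\ln d)}\right\rfloor .$$

Replacing entries with zeros cannot increase $\kappa$. So on any class of streams closed under this operation, Theorems 1 and 2 determine the optimal error for Histogram up to polylogarithmic factors and an additive $\epsilon^{-1}\mathrm{polylog}(dT)$.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\epsilon_0=\epsilon/9$. A mechanism is *$\epsilon$-differentially private* if the probability of every set of output sequences changes by a factor of at most $e^\epsilon$ between neighboring streams. For streams that differ in $k$ rows the factor is at most $e^{k\epsilon}$ (group privacy). The *sensitivity* of a function is its largest change between neighboring streams. Running times count arithmetic, sampling and query evaluation at unit cost.

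**Fact 1 (Laplace mechanism [DMNS06]).** If $f$ has $\ell_1$-sensitivity $\Gamma$, adding independent $\mathrm{Lap}(\Gamma/\epsilon_0)$ noise to its coordinates gives densities within a factor $e^{\epsilon_0}$ on neighboring inputs. If $Y\sim\mathrm{Lap}(\sigma)$, then $\Pr[|Y|>u\sigma]=e^{-u}$ and $\mathbb E\,e^{|Y|/(2\sigma)}=2$.

**Fact 2 (AboveThreshold; see [LSL17]).** Let $f_1,f_2,\dots$ have sensitivity at most $\Gamma$, and fix thresholds $\theta_1,\theta_2,\dots$. Draw $\tau\sim\mathrm{Lap}(2\Gamma/\epsilon_0)$ and $\nu_k\sim\mathrm{Lap}(4\Gamma/\epsilon_0)$ independently. Report whether $f_k(x)+\nu_k>\theta_k+\tau$ for $k=1,2,\dots$, halting at the first Yes. The probabilities of any finite answer sequence on neighboring inputs are within a factor $e^{\epsilon_0}$.

**Fact 3 ([KB80]).** A binomial variable whose mean is at least an integer $\alpha$ is at least $\alpha$ with probability at least $1/2$.

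**Batch mechanisms.** A *batch mechanism* receives consecutive segments of the stream, called batches. Its *transcript* consists of everything it publishes. It is *fed adaptively* if the end of each batch, and the decision to send another, may depend on the fixed stream, the transcript so far, and coins independent of its own.

**Lemma 3.1.**

*(a) $\kappa_w$ does not decrease when $w$ increases or when rows or entries are added.*

*(b) $\kappa_w$ has sensitivity at most $w$.*

*(c) If $\kappa_w(x)\le b$, then each entry can be given an owner, either its row or its column, so that each row owns at most $b$ entries and each column at most $b/w$.*

*Proof.* Part (a) is immediate.

For (b), let $x$ and $y$ differ in row $t$, and take a sub-table attaining $\kappa_w(x)$. If $t$ is its only row, then $\kappa_w(x)\le w$. Otherwise, removing row $t$ if present leaves a sub-table of $y$ in which each column has lost at most one entry. In both cases $\kappa_w(y)\ge\kappa_w(x)-w$.

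For (c), every sub-table has a row with at most $b$ entries or a column with at most $b/w$. Give that row or column its remaining entries, delete it, and repeat. ∎

The same peeling computes $\kappa_w$ in polynomial time. Weigh a row by its number of remaining entries and a column by $w$ times that number. Always delete the lightest, and return the largest weight deleted.

## 4 Histogram Parameterized in the Degeneracy

Suppose first that a bound $b$ on the degeneracy is known. Lemma 3.1(c) suggests counting only the entries owned by rows. This loses little in each column, and each row contributes at most $b$ entries. However, the owners depend on the whole table, including its future, and changing one row can change owners in many other rows. We use owners only in the analysis.

Mechanism 1 instead maintains a public *level* $\mu_i\in\{0,\dots,L\}$ for each column $i$. Let $C_\ell=\{i:\mu_i\ge\ell\}$. The *level of row $t$* is
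$$\lambda_t=\min\{\ell\ge0:\ \text{row }t\text{ has at most }2b\text{ entries in }C_\ell\}\le L+1 .$$
When a row arrives, its entries in $C_{\lambda_t}$ are *admitted* to a binary tree mechanism. Its other entries are *pending*. A column with many pending entries is likely to be promoted, which *recovers* some of them. We write
$$P(i,\ell)=\{t:\ (t,i)\text{ is pending and }\lambda_t\le\ell\}.$$

---

**Mechanism 1: $H(b,L)$.** The parameters are integers $b,L\ge1$ with $2^L\ge d$. Fewer than $2^L$ batches are allowed.

Set $B=3bL$, $\sigma=4B/\epsilon_0$, $S=\emptyset$, and $\mu_i=0$ for all $i$. On the $n$-th batch:

1. Put each row $t$ of the batch in the secret sample $S$, independently with probability $\epsilon_0$. Whether or not $t\in S$, admit its entries $(t,i)$ with $\mu_i\ge\lambda_t$ and make its other entries pending.
2. For each dyadic block of batches ending at $n$, publish the column sums of its admitted entries, each with fresh $\mathrm{Lap}(\sigma)$ noise.
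3. Repeat until Stop is drawn:
   - Draw and publish an *option*, with probability proportional to its weight. The option Stop has weight $4^L$. For $i\in[d]$ and $\mu_i<\ell\le L$, the option $(i,\ell)$ has weight $\exp\big(|P(i,\ell)\cap S|/B-19\ell\big)$.
   - If the option is $(i,\ell)$, publish $\sum_{t\in P(i,\ell)}x_i^t+\mathrm{Lap}(\sigma)$ and change these entries from pending to recovered. Then set $\mu_i=\ell$ and update the row levels.
4. For each column, add its noisy sums over the dyadic decomposition of $[n]$ to all its noisy sums from Step 3. Round to the nearest integer and return this estimate.

---

Level decompositions are a standard tool for sparse graphs [BE10], and have been computed under edge privacy [DLRSSY22]. Protecting a whole row creates three difficulties.

First, a row can affect the weights of all columns in all draws. We charge it only for draws that recover one of its entries, and there are at most $B$ of these. This accounting for a repeated exponential mechanism goes back to Gupta et al. [GLMRT10]; see also [KMS21]. It bounds the likelihood ratio in one direction only. Subsampling supplies the other direction, an idea of Ghazi et al. [GKKMS24].

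Second, promoting a column one level at a time could leave a threshold's worth of pending entries at each level, costing a third logarithm. We let a column jump to any level and penalize the jump linearly. The penalty keeps the expected sizes of the sets $C_\ell$ below a geometrically decreasing bound.

Third, promotions respond only to sampled rows, whereas the error counts all pending entries. The pending set depends on the sample, so a Chernoff bound does not apply. We use a switching argument, related to the moment proof that privacy implies generalization [DFHPRR15].

**Lemma 4.1.** *For fixed batch boundaries, the densities of any transcript of $H(b,L)$ on neighboring inputs are within a factor $e^{5\epsilon_0}$.*

**Lemma 4.2.** *Let $X$ be a fixed table with $\kappa_{\epsilon_0/L}(X)\le b$, and let a prefix of $X$ be fed adaptively to $H(b,L)$. Fix $n<2^L$. The probability that there is an $n$-th estimate and that its $\ell_\infty$-error exceeds $c_0bL^2/\epsilon_0$ is at most $10d\,2^{-L}$, where $c_0=10^6$.*

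We have not optimized constants.

Mechanism 2 removes the parameters $b$ and $L$. It works in *phases*, with one instance of $H$ per phase. Let $L_j$ be the least power of two with $2^{L_j}\ge64dj^3/\beta$, and let $w_j=\epsilon_0/L_j$.

---

**Mechanism 2.** Set $b=1$ and $s_0=0$. On the $j$-th batch $X_j$:

1. If $j>1$ and $L_j=L_{j-1}$, let $X'$ consist of the rows of the current phase and of $X_j$. Publish whether
$$\kappa_{w_j}(X')+\mathrm{Lap}(4/L_j)>b-6+\tau .$$
If the answer is Yes, double $b$.
2. If $j=1$, or $L_j>L_{j-1}$, or the answer was Yes, start a new phase:
   - Publish $\hat\kappa=\kappa_{w_j}(X_j)+\mathrm{Lap}(1/L_j)$ and set $b=\max\{b,\lceil\hat\kappa\rceil+1\}$.
   - Draw a secret $\tau\sim\mathrm{Lap}(2/L_j)$, set $\mathrm{base}=s_{j-1}$, and start a new instance of $H(b,L_j)$.
3. Feed $X_j$ to the current instance, and let $s_j$ be $\mathrm{base}$ plus its estimate. Return $s_j$ and $A_j=2c_0bL_j^2/\epsilon_0$.

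---

The number $A_j$ is a public error bound. It is nondecreasing in $j$ and changes only when a phase starts.

**Lemma 4.3.** *Let a prefix of $x$ be fed adaptively to Mechanism 2. With probability at least $1-\beta/2$, the following hold for every batch $j$.*

*(a) The vector $s_j$ is within $A_j$, in $\ell_\infty$, of the sum of the first $j$ batches.*

*(b) $A_j=O(\epsilon^{-1}(\kappa+1)\log^2(2dj/\beta))$.*

*(c) At most $O(\log(2dj/\beta))$ phases have started.*

Appendix A proves these three lemmas.

## 5 Histogram Queries Parameterized in Degeneracy and Variation

Following [DNRR15, HSS23], we cut the stream into *intervals* and send each interval as one batch. As in [HSS23], the test for closing an interval uses the last private histogram, so it reads only rows of the current interval. We also borrow from [HSS23] the idea of extrapolating with a guessed slope.

We make two changes. A single test on the $\ell_\infty$-change of $q$ replaces the $m$ separate thresholds. This removes both the term linear in $m$ and the need for monotonicity. In addition, the slope is zero in odd intervals and is read off the last two estimates in even intervals. The odd intervals give the bound in $V$, and the even ones give the bound in $K$.

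---

**Mechanism 3.** Start Mechanism 2. Set $j=1$, $p_0=0$, $s_0=0$, $A_0=1$ and $v=0\in\mathbb Z^d$. Let $\Delta_t=12\epsilon_0^{-1}\ln(8t^2/\beta)$. The variables $\tau_j\sim\mathrm{Lap}(4/\epsilon_0)$ and $\nu_t\sim\mathrm{Lap}(8/\epsilon_0)$ are independent. At time $t$:

1. Compute $z^t=s_{j-1}+(t-p_{j-1})v$ and
$$g_t=\big\|q(s_{j-1}+h^t-h^{p_{j-1}})-q(z^t)\big\|_\infty .$$
2. If $g_t+\nu_t\le4A_{j-1}+\Delta_t+\tau_j$, output $q(z^t)$.
3. Otherwise close interval $j$:
   - Set $p_j=t$ and feed rows $p_{j-1}+1,\dots,p_j$ to Mechanism 2. Receive $s_j$ and $A_j$, and output $q(s_j)$.
   - If $j$ is even, set $v=0$. If $j$ is odd, obtain $v$ by rounding each coordinate of $(s_j-s_{j-1})/(p_j-p_{j-1})$ to the nearest of $-1,0,1$.
   - Increase $j$ by one.

---

Each time step takes time polynomial in $d$, $m$, $t$ and $\log(1/\beta)$. Appendix B proves that this mechanism satisfies Theorem 1.

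## 6 Extensions

Every order statistic of the column sums is a monotone histogram query, so Theorem 1 has the following consequence.

**Corollary 6.1.** *On an insertions-only stream, the minimum, median, maximum or any quantile of the column sums can be released with error $O(\epsilon^{-1}((\kappa+1)\log^2(d(q^*+2)/\beta)+\log T))$ with probability $1-\beta$, where $q^*$ is the final value of that statistic. The same holds for Histogram, with $q^*$ the largest column sum.*

At bounded degeneracy, polynomially many counters cost only a constant factor more than one.

**Corollary 6.2.** *Fix $\epsilon\in(0,1]$ and $\kappa_0\ge1$, and let $d\le T^{O(1)}$. Over insertions-only streams with $\kappa\le\kappa_0$, the optimal worst-case expected error of an $\epsilon$-differentially private mechanism for Histogram is $\Theta(\log^2T)$.*

*Proof.* For the upper bound, apply Theorem 1 with $\beta=1/T$ and clip the outputs to $[0,T]$. For the lower bound, streams supported on one column have $\kappa\le1$. By [HL26, Theorem 1], every $\epsilon$-differentially private mechanism for binary prefix sums has worst-case expected error $\Omega(\epsilon^{-1}\log^2(\epsilon T))$ once $\epsilon T$ exceeds an absolute constant; see also [BDL26]. ∎

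## 7 Conclusion

The factor $d$ in private continual histograms is caused by sub-tables that are dense in both their rows and their columns. Long rows or large columns alone do not cause it. Public column levels, learned from a subsample, let a mechanism exploit this without any promise about its input.

## 8 Future Directions

When $\kappa$ is large, Theorems 1 and 2 differ by logarithmic factors, and we do not know the exact bound. We have treated only pure privacy with $\epsilon\le1$. Under approximate privacy, the natural target is an analogue of Definition 2.1 with $k^2$ entries per row. Our accuracy proof also fixes the stream in advance, and we leave adaptively chosen rows open.

## A Histogram Parameterized in the Degeneracy

Let $o$ denote the sequence of options drawn by $H(b,L)$. We use the following observation throughout. Given $o$, the level of row $t$ and the status of its entries at every moment depend only on $x^t$ and the index of its batch. They do not depend on $S$ or on other rows.

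**Claim A.1.** *Every pending entry $(t,i)$ satisfies $\mu_i<\lambda_t$. Every row has at most $2b$ admitted entries and at most $B$ recovered entries. There are at most $4^L$ draws.*

*Proof.* The inequality holds when the entry arrives, and row levels never decrease. When $\mu_i$ rises to $\ell$, the entries of column $i$ that stay pending have $\lambda_t>\ell$.

The bound on admitted entries follows from the definition of $\lambda_t$. Suppose option $(i,\ell)$ recovers $(t,i)$ while $\lambda_t=k$. Then $\mu_i<k\le\ell$, so $k\in[L]$ and column $i$ joins $C_k$. The number of entries of row $t$ in $C_k$ was at most $2b$ and grows by one. This happens at most $2b+1$ times for each $k$, and $(2b+1)L\le B$.

There are at most $dL$ promotions and fewer than $2^L$ stops, and $dL+2^L\le(L+1)2^L\le4^L$. ∎

### A.1 Privacy

*Proof of Lemma 4.1.* Let the inputs differ in row $t$. The density of a transcript is $\Pr[o]$ times the density of the noisy sums given $o$.

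Given $o$, an admitted entry appears in at most $L$ block sums, and a recovered entry appears in one sum. So row $t$ contributes at most $2bL+B\le2B$ in $\ell_1$-norm on either input, and all other contributions are unchanged. By Fact 1, the second factor changes by at most $e^{\epsilon_0}$.

For the first factor, let $W_S(o)$ be the product of the probabilities of the successive options of $o$ when the sample is $S$. Suppose $t\notin S$, and add $t$ to $S$. No total weight decreases. The weight of the chosen option grows by a factor $e^{1/B}$ if it recovers an entry of row $t$, and is otherwise unchanged. By Claim A.1,
$$W_{S\cup\{t\}}(o)\le e\,W_S(o).$$

The probability $P_0=\Pr[o\mid t\notin S]$ does not depend on $x^t$. On either input,
$$(1-\epsilon_0)P_0\le\Pr[o]\le(1+(e-1)\epsilon_0)P_0 .$$
Since $\epsilon_0\le1/9$, the two bounds are within a factor $e^{4\epsilon_0}$. ∎

### A.2 Accuracy

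We prove Lemma 4.2 in four steps.

1. No column reaches level $L$ (Claim A.2).
2. At each Stop, few sampled entries are pending in each column (Claim A.3).
3. Few rows have a large effect on the probabilities of the draws (Claim A.4).
4. Hence few entries are pending in each column, sampled or not (Claim A.5).

End the run after batch $n$, or earlier if feeding ends. Draw $S$ in advance from all rows of $X$. Also draw the Laplace variables in advance: one for each block and column, and $L$ for the promotions of each column. By Lemma 3.1(c), fix owners so that each row of $X$ owns at most $b$ entries and each column owns at most $a=bL/\epsilon_0$.

**Claim A.2.** *With probability at least $1-6d\,2^{-L}$, the set $C_L$ stays empty.*

*Proof.* Let $Q$ be the number of entries that a given column owns in rows of $S$. It is binomial with mean at most $bL$, so
$$\Pr[Q>B]\le e^{-B}\,\mathbb E e^Q\le e^{-3bL+(e-1)bL}\le e^{-L}.$$
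Except with probability $de^{-L}$, every column therefore owns at most $B$ entries in rows of $S$. Condition on such an $S$.

At a given draw, call a level $k\in(\mu_i,L]$ *full for $i$* if at least $17B$ sampled rows of level exactly $k$ have a pending entry in column $i$. For $k,\ell\in[L]$, define:

- $Y_\ell$, the expected number of promotions to level $\ell$;
- $F_k$, the expected number of promotions $(i,k)$ made while $k$ is full for $i$.

Put $F_0=d$.

Consider an option $(i,\ell)$ at some draw. Suppose $(\mu_i,\ell]$ contains a level that is full for $i$, and let $k$ be the largest. Then
$$|P(i,\ell)\cap S|\le|P(i,k)\cap S|+17B(\ell-k).$$
So the probability of $(i,\ell)$ is at most $e^{-2(\ell-k)}\le4^{k-\ell}$ times that of $(i,k)$.

Suppose instead that there is no such level. All pending entries of column $i$ lie in rows of level above $\mu_i$, so $|P(i,\ell)\cap S|\le17B\ell$. The option then has weight at most $4^{-\ell}$. Comparing with Stop, its probability is at most $4^{-\ell-L}$.

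Sum these bounds over the $d$ columns and the at most $4^L$ draws, and take expectations:
$$Y_\ell\le\sum_{k=0}^{\ell}4^{k-\ell}F_k.\tag{1}$$

From now on $C_k$ denotes the final set. For $k\in[L]$, let $R_k$ be the set of sampled rows that were fed and have final level at least $k$. Each such row has more than $2b$ entries in $C_{k-1}$ and owns at most $b$ of them. The rest are owned by columns of $C_{k-1}$, so
$$b|R_k|\le B|C_{k-1}|.$$

A column for which $k$ is ever full has at least $17B$ entries in rows of $R_k$. At least $16B$ of these are owned by those rows. There are thus at most $b|R_k|/(16B)\le|C_{k-1}|/16$ such columns. Each is promoted to level $k$ at most once, so
$$F_k\le\tfrac1{16}\,\mathbb E|C_{k-1}|.\tag{2}$$

We have $|C_0|=d$, and $\mathbb E|C_k|\le\sum_{\ell\ge k}Y_\ell$ for $k\ge1$. Put $Y=\sum_{\ell=1}^L2^\ell Y_\ell$. Then (1) and (2) give
$$Y\le2\sum_{k=0}^L2^kF_k\le2d+\frac14\sum_{k=0}^{L-1}2^k\,\mathbb E|C_k|\le2d+\frac14(d+2Y).$$
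Hence $Y\le5d$, and $\Pr[C_L\ne\emptyset\mid S]\le Y_L\le5d\,2^{-L}$. ∎

**Claim A.3.** *With probability at least $1-e^{-L}$, Stop is never drawn while some column has $\mu_i<L$ and $|P(i,L)\cap S|>23BL$.*

*Proof.* In that situation $(i,L)$ has weight at least $e^{4L}$, so Stop has probability at most $4^Le^{-4L}$. A union bound over the draws gives $16^Le^{-4L}\le e^{-L}$. ∎

For any row $t$, sampled or not, let $\pi_r(t)$ be the probability that draw $r$ recovers an entry of row $t$, given $S$ and the past. Put $\Lambda_t=\sum_r\pi_r(t)$, and call row $t$ *exposed* if $\Lambda_t>4B$. The tail bound below is of the kind used in [GLMRT10].

**Claim A.4.** *With probability at least $1-de^{-L}$, at most $a$ rows are exposed.*

*Proof.* Let $I_r$ indicate that draw $r$ recovers an entry of row $t$. Given $S$ and the past,
$$\mathbb E\,e^{\pi_r(t)/2-I_r}=e^{\pi_r(t)/2}\big(1-(1-1/e)\pi_r(t)\big)\le1 .$$
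Therefore $\mathbb E\exp(\Lambda_t/2-\sum_rI_r)\le1$. Since $\sum_rI_r\le B$, Markov's inequality gives $\Pr[\Lambda_t>4B]\le e^{-B}$.

A row with at most $2b$ entries never has a pending entry, so it is not exposed. Every other row has an entry owned by a column, so there are at most $da$ other rows. The expected number of exposed rows is thus at most $da\,e^{-B}\le da\,e^{-L}$. Apply Markov's inequality again. ∎

**Claim A.5.** *Fix a column $i$. Let $D$ be the set of rows with a pending entry in column $i$ after batch $n$, with $D=\emptyset$ if there is no such batch. Let $Z=\lceil24e^9BL/\epsilon_0\rceil$. Let $\mathcal E$ be the event that $|D\cap S|\le23BL$ and $D\setminus S$ contains at least $Z$ unexposed rows. Then $\Pr[\mathcal E]\le e^{-L}$.*

*Proof.* Condition on the Laplace variables and on the outside coins used to choose batches. By induction along the run, the published sums and the batch boundaries are now determined by the options drawn so far. In particular, $D$ is a function of $o$ alone. An outcome is a pair $(S,o)$, with probability $\Pr(S,o)=\Pr(S)\,W_S(o)$.

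Take $(S,o)\in\mathcal E$ and a set $U$ of $L$ unexposed rows in $D\setminus S$. Replace $S$ by $S\cup U$ and keep $o$ fixed. An option that would recover entries of $u$ rows of $U$ has its weight multiplied by $e^{u/B}$. This factor lies between $1$ and $1+2u/B$, because $u\le L\le B$.

So the weight of the option chosen at draw $r$ does not decrease, and the total weight grows by a factor of at most $1+\frac2B\sum_{t\in U}\pi_r(t)$. Multiplying over all draws,
$$W_{S\cup U}(o)\ge W_S(o)\exp\Big(-\frac2B\sum_{t\in U}\Lambda_t\Big)\ge e^{-8L}\,W_S(o).$$
Since $\Pr(S\cup U)\ge\epsilon_0^L\Pr(S)$, we obtain
$$\Pr(S\cup U,o)\ge(\epsilon_0e^{-8})^L\Pr(S,o).\tag{3}$$

Sum (3) over all $(S,o)\in\mathcal E$ and all choices of $U$. Each $(S,o)$ has at least $\binom ZL$ choices. Each pair $(S',o)$ occurs on the left at most $\binom{24BL}{L}$ times. Indeed, $U$ determines $S=S'\setminus U$, and $U$ is a subset of $D\cap S'$, which has at most $23BL+L$ elements. The probabilities of all pairs sum to $1$, so
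$$\Pr[\mathcal E]\le\Big(\frac{e^8}{\epsilon_0}\Big)^L\frac{\binom{24BL}L}{\binom ZL}\le\Big(\frac{24e^8BL}{\epsilon_0Z}\Big)^L\le e^{-L}.\qquad∎$$

*Proof of Lemma 4.2.* Suppose that the conclusions of Claims A.2–A.4 hold and that $\mathcal E$ occurs for no column. Since $C_L$ is empty, all rows have level at most $L$ and all columns have level below $L$. At the Stop that ends batch $n$ we therefore have $D=P(i,L)$, and Claim A.3 gives $|D\cap S|\le23BL$. Hence $|D|\le23BL+a+Z$ for every column.

The noise in a column's $n$-th estimate is bounded by the sum of the absolute values of at most $2L$ fixed, independent $\mathrm{Lap}(\sigma)$ variables. By Fact 1 and Markov's inequality, this sum exceeds $6L\sigma$ with probability at most $2^{2L}e^{-3L}\le e^{-L}$.

Every entry that is not pending is counted exactly once. Including rounding, the error is therefore at most
$$23BL+a+Z+6L\sigma+\tfrac12\le c_0bL^2/\epsilon_0 .$$
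The failure probabilities sum to at most $6d\,2^{-L}+(1+3d)e^{-L}\le10d\,2^{-L}$. ∎

### A.3 Removing the Parameters

*Proof of Lemma 4.3.* At batch $j$, Steps 1 and 2 of Mechanism 2 draw at most three Laplace variables, with scales $4/L_j$, $2/L_j$ and $1/L_j$. Except with probability $3e^{-L_j}$, their absolute values are at most $4$, $2$ and $1$ respectively.

Condition on the history up to the creation of an instance $H(b,L)$. Let $X$ be the longest segment of $x$ that begins at the first row of this phase and has $\kappa_{\epsilon_0/L}(X)\le b$. Lemma 4.2 applies to the instance if we cut it off before it receives any row outside $X$.

Call batch $j$ *bad* if all rows of its phase through batch $j$ lie in the corresponding $X$, but the instance's estimate has error above $c_0bL_j^2/\epsilon_0$. The phase began at one of at most $j$ batches, so batch $j$ is bad with probability at most $10dj\,2^{-L_j}$. All the failure probabilities sum to at most
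$$\sum_{j\ge1}13dj\,2^{-L_j}\le\frac{13\beta}{64}\sum_{j\ge1}j^{-2}\le\frac\beta2 .$$
Assume that no failure occurs.

A phase starting at batch $j$ has $b\ge\hat\kappa+1\ge\kappa_{w_j}(X_j)$. A No in Step 1 implies $\kappa_{w_j}(X')\le b-6+2+4=b$. So every instance receives only rows of its segment $X$, and all its estimates have error at most $c_0bL^2/\epsilon_0$.

Neither $b$ nor $L$ ever decreases, and each new phase at least doubles one of them. The error of $s_j$ is at most the sum of one error from each phase. This geometric sum is at most $2c_0bL_j^2/\epsilon_0=A_j$, which proves (a).

By Lemma 3.1(a), all degeneracies computed by the mechanism are at most $\kappa$. A Yes implies $b<\kappa+12$ before the doubling, and Step 2 has $\lceil\hat\kappa\rceil+1\le\kappa+3$. Thus $b\le2\kappa+24$ always. Together with $L_j=O(\log(2dj/\beta))$, this proves (b). At most $1+\log_2(bL_j)$ phases have started, and $\kappa\le d$, which proves (c). ∎

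## B Histogram Queries Parameterized in Degeneracy and Variation

This appendix proves Theorem 1.

### B.1 Privacy

The outputs of Mechanism 3 are a function of the *full transcript*. This consists of the results of its tests and everything published by Mechanism 2 and the instances of $H$. We use the usual factorization argument for interleaved pure mechanisms (cf. [VW21]).

The computation consists of the following components, which have independent coins:

- one run of AboveThreshold for each interval;
- one run of AboveThreshold for each phase;
- one Laplace estimate $\hat\kappa$ for each phase;
- one instance of $H$ for each phase.

Fix a full transcript. At each point, its prefix determines which component acts next, together with that component's parameters, query and batch boundaries. The density of the transcript is therefore a product with one factor per component. Each factor is the density with which the component produces its part of the transcript under these now fixed instructions.

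Let two streams differ in row $t$. Only the following factors can change.

1. **The run for the interval containing $t$.** Its queries read only that interval. They have sensitivity at most $2$, since $q$ is Lipschitz. By Fact 2 the factor changes by at most $e^{\epsilon_0}$.
2. **At most two runs in Mechanism 2.** These are the run for the phase containing $t$, and the run for the preceding phase if it answered Yes on the batch containing $t$. By Lemma 3.1(b), their queries have sensitivity at most $\epsilon_0/L_j$. By Fact 2 each factor changes by at most $e^{\epsilon_0}$.
3. **At most one estimate $\hat\kappa$.** By Lemma 3.1(b) and Fact 1, the factor changes by at most $e^{\epsilon_0}$.
4. **At most one instance of $H$.** By Lemma 4.1 the factor changes by at most $e^{5\epsilon_0}$.

The density thus changes by a factor of at most $e^{9\epsilon_0}=e^\epsilon$. ∎

### B.2 Accuracy

We have $|\nu_t|\le\frac23\Delta_t$ for all $t$ and $|\tau_j|\le\frac13\Delta_j$ for all $j$, except with probability $2\sum_t\beta/(8t^2)\le\beta/2$. Assume these bounds and the conclusions of Lemma 4.3. Together they hold with probability at least $1-\beta$.

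If time $t$ lies in interval $j$, then $j\le t$, so $|\nu_t|+|\tau_j|\le\Delta_t$. Consequently,
$$\begin{aligned}&g_t>4A_{j-1}&&\text{if the interval closes at }t,\\&g_t\le4A_{j-1}+2\Delta_t&&\text{otherwise.}\end{aligned}\tag{4}$$

Let $J$ be the number of closed intervals. At a closing time $p_j$ the error is at most $A_j$. At any other time $t$ in interval $j$, the point $s_{j-1}+h^t-h^{p_{j-1}}$ is within $A_{j-1}$ of $h^t$. So the error is at most $g_t+A_{j-1}$. By (4), the error at all times is at most
$$5A_J+2\Delta_T.\tag{5}$$
It remains to bound $J$.

**Claim B.1.** $J\le2V$.

*Proof.* In a closed odd interval $j$ we have $v=0$. By (4) and the Lipschitz property,
$$\|q(h^{p_j})-q(h^{p_{j-1}})\|_\infty\ge g_{p_j}-2A_{j-1}>2A_{j-1}\ge1 .$$
So each of the $\lceil J/2\rceil$ closed odd intervals contributes at least $1$ to $V$. ∎

**Claim B.2.** $J=O(K+\log(2d/\beta))$.

*Proof.* We may assume $J\ge2$. Let $j$ be odd with $j+1\le J$. We show that either a phase starts at batch $j$, or two consecutive rows in $(p_{j-1},p_{j+1}]$ differ.

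Suppose neither holds. Then $A_j=A_{j-1}$, and all rows in this range equal one vector $y$. Since $v=0$ in interval $j$, the Lipschitz property and (4) give $p_j-p_{j-1}\ge g_{p_j}>4A_{j-1}$. Therefore
$$\Big\|\frac{s_j-s_{j-1}}{p_j-p_{j-1}}-y\Big\|_\infty\le\frac{A_j+A_{j-1}}{p_j-p_{j-1}}<\frac12 .$$
So interval $j+1$ uses $v=y$, and $g_t=0$ throughout it. By (4) it cannot close, which is a contradiction.

The ranges for different odd $j$ are disjoint. Lemma 4.3(c) now gives $\lfloor J/2\rfloor\le K+O(\log(2dJ/\beta))$, which implies the claim. ∎

If $J\ge1$, the two claims give $\log(2dJ/\beta)=O(\log(d\rho/\beta))$. By Lemma 4.3(b),
$$A_J=O\big(\epsilon^{-1}(\kappa+1)\log^2(d\rho/\beta)\big),$$
and the same bound holds for $A_0=1$. Substituting this and $\Delta_T=O(\epsilon^{-1}\log(2T/\beta))$ into (5) proves Theorem 1. ∎

## C A Lower Bound for Every Table

We find a small set of rows in which many columns have many entries, and then apply a packing argument [HT10].

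*Proof of Theorem 2.* Let $\alpha=\lfloor\kappa/(7\epsilon(1+\ln d))\rfloor$. There is nothing to prove unless $\alpha\ge1$.

Take a sub-table $(R,C)$ attaining $\kappa$. Let $D_1\ge\dots\ge D_{|C|}$ be the numbers of entries in its columns. Each is at least $\kappa/\epsilon\ge\alpha$, and their sum is at least $\kappa|R|$. Since $\sum_{k\le d}1/k\le1+\ln d$, some index $k$ satisfies
$$kD_k\ge\frac{\kappa|R|}{1+\ln d}\ge7\epsilon\alpha|R| .$$

Form $R'\subseteq R$ by keeping each row independently with probability $\alpha/D_k$. Let $C'$ be the set of columns with at least $\alpha$ entries in $R'$. By Fact 3, each of the first $k$ columns lies in $C'$ with probability at least $1/2$. Hence
$$\mathbb E\big[|C'|-3\epsilon|R'|\big]\ge\frac k2-\frac{3\epsilon\alpha|R|}{D_k}\ge\frac k2-\frac{3k}7>0 .$$
Fix an outcome with $|C'|>3\epsilon|R'|$. In particular, $C'$ is nonempty.

In each column of $C'$, choose at least $\alpha/2$ entries of the same sign in rows of $R'$. For $U\subseteq C'$, let $y_U$ keep the chosen entries of the columns in $U$ and be zero elsewhere. The final histograms of these tables are pairwise at $\ell_\infty$-distance at least $\alpha/2$. So the open balls of radius $\alpha/4$ around them are disjoint.

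Suppose that on every $y_U$, the final output of $M$ lies in the corresponding ball with probability at least $3/4$. Each $y_U$ differs from the all-zero table in at most $|R'|$ rows. Running $M$ on the all-zero table and using group privacy gives
$$1\ge2^{|C'|}\cdot\tfrac34\,e^{-\epsilon|R'|}\ge\tfrac34\big(2e^{-1/3}\big)^{|C'|}>1,$$
a contradiction. So on some $y_U$ the error is at least $\alpha/4$ with probability more than $1/4$. ∎
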